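\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\polylog}{polylog}
\def\T{{\rm T}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\bbR{\mathbb{R}}
\def\bone{\mathbf{1}}
\def\cE{\mathcal{E}}
\def\cL{\mathcal{L}}
\def\wtd{\widetilde}
\def\what{\widehat}
\def\tO{\widetilde O}
\def\eps{\varepsilon}

\title{Sparse Inverse Factorizations of Minor-Free Stieltjes Matrices\\
and Linear Constrained Rayleigh Quotient Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

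\begin{abstract}
We study the constrained Rayleigh quotient problem (CRQopt)
$$
\min v^{\T}Av\quad\mbox{subject to}\quad v^{\T}v=1\ \mbox{and}\ C^{\T}v=b
$$
when many constraints are posed for one matrix. The $n\times n$ matrix $A$ is symmetric, its off-diagonal entries are nonpositive, and its graph excludes a fixed minor. Normalized Laplacians of weighted planar graphs are the main examples.

Our main theorem concerns the underlying linear algebra. If $M$ is a matrix of this type and $\kappa^{-1}I\preceq M\preceq I$, then $M^{-1}$ is within $\eps$ of a product $X\Sigma X^{\T}$, where $\Sigma$ is a diagonal sign matrix and every row of $X$ has $\polylog(n\kappa/\eps)$ nonzeros. A randomized algorithm computes the factors, and $\log\det M$ to within $\eps$, in $n\polylog(n\kappa/\eps)$ arithmetic operations. Thus spanning trees of planar graphs with polynomially bounded weight ratios can be counted to high precision in nearly linear time.

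For CRQopt with $\|A\|\le1$, preprocessing takes $nk^2\polylog(n/\eps)$ operations. Afterwards, a feasible instance with at most $k$ well-conditioned constraints of $O(k)$ nonzeros each, chosen independently of the preprocessing, is solved to objective accuracy $\eps$ in $k^3\polylog(n/\eps)$ operations with high probability. The solution is returned in implicit form. No spectral gap is assumed, so the hard and nearly hard cases are included.
\end{abstract}

\section{Introduction}

The subject of this paper is the optimization problem
\begin{equation}\label{eq:CRQ}
\mbox{CRQopt:}\qquad \min\ v^{\T}Av\quad\mbox{s.t.}\quad v^{\T}v=1,\quad C^{\T}v=b,
\end{equation}
where $A\in\bbR^{n\times n}$ is symmetric, $C\in\bbR^{n\times m}$ has full column rank, and $m\ll n$. In constrained image segmentation, $A$ is the normalized Laplacian of a pixel graph, and $(C,b)$ holds one balance condition and a few labels supplied by a user. The user changes the labels while the image stays the same.

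Zhou, Bai and Li \cite{zbl} solve \eqref{eq:CRQ} by a Lanczos algorithm. Each new labeling requires a new run over the whole image. The convergence bounds also deteriorate in the nearly hard case, in which the optimal multiplier is close to the smallest eigenvalue of $A$ on the null space of $C^{\T}$. Yet the answer depends on the labels only through a few entries of the resolvent of $A$. We ask whether \emph{all} entries of such an inverse can be made available to high precision at about the cost of one linear solve, with no regularity assumption on the weights. We prove that they can when the graph is planar or, more generally, excludes a fixed minor.

\paragraph{Related works.}
Gander, Golub and von Matt \cite{ggm} treated CRQopt by dense methods. Krylov methods are analyzed in \cite{zbl} and, for the closely related trust-region subproblem, by Carmon and Duchi \cite{cd}, who remove the hard case by a random perturbation. Without a gap, the number of steps grows like $\eps^{-1/2}$. Grady and Sinop \cite{gs} speed up repeated segmentation of one image by a truncated eigenvector expansion.

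There are three established ways to obtain entries of an inverse, or a determinant. The first is nested dissection \cite{lrt,ay}. It is exact and takes $O(n^{3/2})$ operations on planar graphs; the exponent can be lowered to half the exponent of matrix multiplication.

The second uses elliptic regularity. Hierarchical matrices \cite{bh} and the sparse Cholesky factors of Sch\"afer, Sullivan and Owhadi \cite{sso} have nearly linear size and polylogarithmic dependence on $1/\eps$. They require regular geometry, and their bounds depend on the contrast of the coefficients. Bebendorf \cite{beb} gives contrast-independent estimates in special norms for the continuous problem.

The third builds on Laplacian solvers \cite{st,ks,ajss}, which allow arbitrary graphs and weights. One system is solved in nearly linear time with logarithmic dependence on $1/\eps$. However, the resulting methods for all effective resistances \cite{ss,js,chu} and for determinants \cite{dppr,chu} are polynomial in $1/\eps$. We know of no earlier method for these two tasks that combines nearly linear time, high precision and irregular weights, even on planar graphs.

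Several of our ingredients are borrowed. That conditioning on a few points makes a Green's function decay quickly is the screening effect used in \cite{sso}. Choosing vertices that serve many pairs is the idea of hub labeling \cite{chkz}. Intersections of flow paths were brought into spectral theory by Biswal, Lee and Rao \cite{blr}. Our splitting step is modeled on Baker's shifting \cite{baker} and on the separator algorithm of Plotkin, Rao and Smith \cite{prs}.

\paragraph{Contributions.}
Items 1--3 concern symmetric matrices with nonpositive off-diagonal entries whose graphs have no $K_h$ minor. All bounds are polynomial in $h$.
\begin{enumerate}
\item Suppose the matrix is positive definite and that, on a set of vertices, the entries of its inverse are at least $e^{-R}$ after scaling to unit diagonal. Then deleting one vertex reduces these entries by an average fraction $\Omega(h^{-12}(1+R)^{-3}/\log n)$ (Theorem~\ref{thm:hub}). The dependence on $R$ is polynomial rather than exponential, which is what makes high precision possible.
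\item For a positive definite matrix of condition number $\kappa$, a randomized algorithm computes an $\eps$-accurate factorization of the inverse with $\polylog(n\kappa/\eps)$ nonzeros per row, and the log-determinant, in nearly linear time (Theorem~\ref{thm:main}). Spanning tree counts and effective resistances follow (Corollary~\ref{cor:trees}).
\item After preprocessing, CRQopt with a few sparse, well-conditioned constraints, chosen independently of the preprocessing, is solved in time polylogarithmic in $n/\eps$. No gap is assumed (Theorem~\ref{thm:crq}).
\item The factorization theorem fails on the eight-neighbor pixel grid, which has large clique minors (Example~\ref{ex:king}).
\end{enumerate}
We count real arithmetic operations, including square roots and logarithms, and the algorithms are given $h$. The powers of the logarithms are large, and we make no claim of practical efficiency.

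\paragraph{Organization.}
Section~\ref{sec:theory} develops the theory. Section~\ref{sec:alg} presents the algorithm and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:ex} contains the counterexample. Section~\ref{sec:app} treats CRQopt and constrained clustering, and Section~\ref{sec:concl} concludes. Appendix~\ref{sec:solver} describes the linear solver that we use.

\paragraph{Notation.}
A \emph{Z-matrix} is here a symmetric matrix with nonpositive off-diagonal entries. A \emph{Stieltjes matrix} is a positive definite Z-matrix. Its graph has vertex set $V=\{1,\dots,n\}$, $n\ge3$, and an edge for each pair of nonzero off-diagonal entries. A graph with no $K_h$ minor has $O(h^2)$ edges per vertex \cite{thom}. We write $M_\Omega$ for the principal submatrix on $\Omega\subseteq V$ and $\bone_T$ for the indicator vector of $T$. Eigenvalues are ordered as $\lambda_1\le\lambda_2\le\cdots$, and $\|\cdot\|$ is the Euclidean or spectral norm. The accuracy $\eps$ and the failure probability $\delta$ lie in $(0,1/2)$. We put $\cL=\log(n\kappa/(\eps\delta))$, and $\tO$ hides a factor $(h\cL)^{O(1)}$.

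\section{Theory}\label{sec:theory}

In Sections~\ref{sec:theory}--\ref{sec:analysis}, $M$ is a Stieltjes matrix whose graph has no $K_h$ minor, and
\begin{equation}\label{eq:norm}
\kappa^{-1}I\preceq M\preceq I.
\end{equation}
Let $G^\Omega$ be $M_\Omega^{-1}$ padded with zeros. We write $G$ when $\Omega$ is understood.

\subsection{Deleting and splitting}

The matrix $Q=I-M$ is entrywise nonnegative, and
\begin{equation}\label{eq:walks}
M_\Omega^{-1}=\sum_{i\ge0}Q_\Omega^i,\qquad -\log\det M_\Omega=\sum_{i\ge1}\frac{\tr Q_\Omega^i}{i}.
\end{equation}
Thus $G^\Omega_{uv}$ is the total weight of the walks from $u$ to $v$ inside $\Omega$, where the weight of a walk is the product of the entries of $Q$ along it. On $\Omega$ we have $0\le G_{uv}\le\kappa$ and $G_{vv}\ge1$. Block inversion gives, for $v\in\Omega$,
\begin{equation}\label{eq:delete}
G^\Omega=G^{\Omega\setminus v}+\frac{Ge_ve_v^{\T}G}{G_{vv}},\qquad
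\log\det M_\Omega=\log\det M_{\Omega\setminus v}-\log G_{vv}.
\end{equation}
In particular,
\begin{equation}\label{eq:triangle}
G_{st}\ge G_{sv}G_{vt}/G_{vv}.
\end{equation}
When $G_{st}>0$, define
$$
\beta_{st}(v)=\frac{G_{sv}G_{vt}}{G_{vv}G_{st}}\in[0,1],\qquad
d(s,t)=\log\frac{\sqrt{G_{ss}G_{tt}}}{G_{st}}\ge0 .
$$
Deleting $v$ multiplies $G_{st}$ by $1-\beta_{st}(v)$. Our second operation is an approximate inclusion--exclusion.

\begin{lemma}\label{lm:split}
Let $\Omega_+,\Omega_-\subseteq\Omega$ be disjoint, and put $\Omega_1=\Omega\setminus\Omega_-$, $\Omega_2=\Omega\setminus\Omega_+$ and $\Omega_0=\Omega_1\cap\Omega_2$. Suppose that, for some $T\subseteq\Omega$, the vector $y=G^\Omega\bone_T$ satisfies $y_r>0$ and $y_p\le4\omega y_r$ for all $p\in\Omega_-$ and $r\in\Omega_+$. Then
$$
E=G^\Omega-G^{\Omega_1}-G^{\Omega_2}+G^{\Omega_0}
$$
is the matrix of total weights of the walks in $\Omega$ that visit both $\Omega_+$ and $\Omega_-$, and
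$$
\|E\|\le2n^3\kappa^3\omega,\qquad
\left|\log\frac{\det M_\Omega\det M_{\Omega_0}}{\det M_{\Omega_1}\det M_{\Omega_2}}\right|\le2n^3\kappa^3\omega .
$$
\end{lemma}

\begin{proof}
The description of $E$ follows from \eqref{eq:walks}. So does the bound $\tr E$ on the absolute value of the logarithm. By \eqref{eq:triangle}, $y_p\ge G_{pr}y_r/G_{rr}$, and hence $G_{pr}\le4\kappa\omega$. Cutting a walk at one visit to each of the two sets gives
$$
0\le E_{uv}\le\sum_{p\in\Omega_-,\,r\in\Omega_+}(G_{up}G_{pr}G_{rv}+G_{ur}G_{rp}G_{pv})\le2n^2\kappa^3\omega .
$$
Both $\|E\|$ and $\tr E$ are at most $n$ times this bound.
\end{proof}

Splitting requires $G$ to decay. The rest of this section shows that a few deletions create such decay. For this purpose, assume that the graph is connected and $\Omega=V$, so that $G$ is entrywise positive. Fix a probability distribution $\pi$ on $V$, let $s$ and $t$ be independent with distribution $\pi$, and suppose that
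$$
\bbE\,d(s,t)\le R.\qquad\mbox{Put}\quad\Lambda=2(1+R).
$$

\subsection{A random path for each entry of the inverse}

For a map $\Phi$ from $V$ to a Euclidean space, let $\cE(\Phi)=\sum_{u,v}M_{uv}\langle\Phi(u),\Phi(v)\rangle$. Put
$$
\psi_{st}(v)=\sqrt{G_{sv}G_{vt}/G_{st}} .
$$
Geometric means of this kind are used to construct optimal Hardy inequalities \cite{kpp}, and \eqref{eq:gs} below is the associated ground state representation.

\begin{lemma}\label{lm:flow}
For all $s,t$ we have $\cE(\psi_{st})\le1+d(s,t)/2$. Moreover, there is a random simple path $\gamma$ from $s$ to $t$ such that, for every $\Phi$ and with $F=\Phi/\psi_{st}$,
$$
\bbE\Big[\|F(s)\|+\sum_{uv\in\gamma}\|F(u)-F(v)\|\Big]\le\sqrt{2(1+d(s,t))\,\cE(\Phi)} .
$$
\end{lemma}

\begin{proof}
Write $\psi=\psi_{st}$ and $z_v=\frac12\log(G_{vt}/G_{sv})$. For an edge $uv$ put $c_{uv}=-M_{uv}\psi(u)\psi(v)>0$ and $\Delta_{uv}=z_v-z_u$. Multiply row $u$ of $MGe_s=e_s$ by $G_{ut}/G_{st}$, and row $u$ of $MGe_t=e_t$ by $G_{su}/G_{st}$. This gives
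\begin{equation}\label{eq:rows}
M_{uu}\psi(u)^2-\sum_{v\sim u}c_{uv}e^{-\Delta_{uv}}=(e_s)_u,\qquad
M_{uu}\psi(u)^2-\sum_{v\sim u}c_{uv}e^{\Delta_{uv}}=(e_t)_u .
\end{equation}
The difference of these equations says that $j_{uv}=2c_{uv}\sinh\Delta_{uv}$ is a unit flow from $s$ to $t$. The flow runs in the direction of increasing $z$, so it is acyclic. It is therefore the mean of a random simple path $\gamma$ that uses each edge $uv$ with probability $|j_{uv}|$. If $s=t$, the path is a single vertex. With sums taken over edges,
\begin{equation}\label{eq:entropy}
\sum4c_{uv}\sinh^2\frac{\Delta_{uv}}2=\sum j_{uv}\tanh\frac{\Delta_{uv}}2
\le\frac12\sum j_{uv}\Delta_{uv}=\frac{z_t-z_s}2=\frac{d(s,t)}2 .
\end{equation}
The average of the two equations in \eqref{eq:rows} expresses $M_{uu}\psi(u)^2$. Substituting it into $\cE(\psi F)$ yields
\begin{align}
\cE(\psi F)={}&\frac{\|F(s)\|^2+\|F(t)\|^2}2+\sum c_{uv}\cosh^2\frac{\Delta_{uv}}2\,\|F(u)-F(v)\|^2\nonumber\\
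&+\sum c_{uv}\sinh^2\frac{\Delta_{uv}}2\,\|F(u)+F(v)\|^2 .\label{eq:gs}
\end{align}
Taking $F=1$ and using \eqref{eq:entropy} proves the first claim. Next,
$$
\sum\frac{j_{uv}^2}{c_{uv}\cosh^2(\Delta_{uv}/2)}=\sum16c_{uv}\sinh^2\frac{\Delta_{uv}}2\le2d(s,t).
$$
The second claim follows by applying the Cauchy--Schwarz inequality and \eqref{eq:gs} to $\|F(s)\|+\sum|j_{uv}|\,\|F(u)-F(v)\|$.
\end{proof}

From now on $\gamma$ denotes this path with random endpoints $s,t$. We write $\psi_\gamma=\psi_{st}$, and $\ell_\gamma(\Phi)$ for the expression in square brackets in Lemma~\ref{lm:flow}. It is the length of the polygon that starts at the origin and passes through the values of $\Phi/\psi_\gamma$ along $\gamma$. By Jensen's inequality,
\begin{equation}\label{eq:length}
\bbE\,\ell_\gamma(\Phi)\le\sqrt{\Lambda\,\cE(\Phi)},\qquad \bbE\,\cE(\psi_\gamma)\le\Lambda .
\end{equation}

\subsection{Intersections of two paths}

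Let $\gamma'$ be an independent copy of $\gamma$. If the two paths meet, let $x=x(\gamma,\gamma')$ be their common vertex of smallest index. We write $\bbE_\cap$ for the expectation of a quantity that is set to zero when they do not meet. The next lemma is a standard argument; see \cite{blr}, and \cite{kl} for the use of twice subdivided edges.

\begin{lemma}\label{lm:meet}
The paths $\gamma$ and $\gamma'$ meet with probability $q\ge1/(2h^4)$.
\end{lemma}

\begin{proof}
Subdivide every edge of $K_h$ twice. Map the vertices of the resulting graph to independent samples from $\pi$. Map each of its edges, oriented arbitrarily, to a path drawn independently as in Lemma~\ref{lm:flow}. Two edges without a common end give independent copies of $\gamma$, and there are fewer than $9h^4/8$ such pairs. If $q<1/(2h^4)$, then in some outcome all these pairs of paths are disjoint.

For each original vertex of $K_h$, take the union of the $h-1$ paths incident with it. These $h$ sets are connected and pairwise disjoint. The middle path of each original edge joins the two corresponding sets, and it avoids all other sets and middle paths. This is a $K_h$ minor, a contradiction.
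\end{proof}

The next lemma compares $G_{xx}$ with $\psi_\gamma(x)\psi_{\gamma'}(x)$. Its core, \eqref{eq:vector}, is a vector-valued form of Gagliardo's proof of the Sobolev inequality in the plane.

\begin{lemma}\label{lm:trace}
$\displaystyle\bbE_\cap\frac{G_{xx}}{\psi_\gamma(x)\psi_{\gamma'}(x)}\le2500\,\Lambda(1+\log n)$.
\end{lemma}

\begin{proof}
Let $D$ be diagonal with $D_{vv}=\bbE_\cap[\bone_{\{x=v\}}/(\psi_\gamma(v)\psi_{\gamma'}(v))]$. The left-hand side is the trace of $D^{1/2}GD^{1/2}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the positive eigenvalues of this matrix, with orthonormal eigenvectors $y_i$. The vectors $\phi_i=GD^{1/2}y_i/\sigma_i$ are $D$-orthonormal, and $\cE(\phi_i)=1/\sigma_i$. Fix $p$, and let $\Phi=(\phi_1,\dots,\phi_p):V\to\bbR^p$ and $F_\gamma=\Phi/\psi_\gamma$. For every unit vector $e\in\bbR^p$,
\begin{equation}\label{eq:iso}
\bbE_\cap\|F_\gamma(x)\|\,\|F_{\gamma'}(x)\|=p,\qquad
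\bbE_\cap\langle F_\gamma(x),e\rangle\langle F_{\gamma'}(x),e\rangle=1 .
\end{equation}
The second integrand is nonnegative, since both vectors are positive multiples of $\Phi(x)$. We claim that
\begin{equation}\label{eq:vector}
p\le50\,\bbE\,\ell_\gamma(\Phi).
\end{equation}
Given the claim, \eqref{eq:length} yields $p\le50\sqrt{\Lambda p/\sigma_p}$. Thus $\sigma_p\le2500\Lambda/p$, and summing over $p$ proves the lemma.

To prove the claim, traverse each possible path $\gamma$ from $t$ to $s$ and cut it into \emph{segments}. A segment starts at the first unused vertex $u$ with $F_\gamma(u)\ne0$. Its \emph{radius} is $r=\|F_\gamma(u)\|$, and it continues as long as $F_\gamma$ stays within $r/10$ of $F_\gamma(u)$. Traversed in this direction, the polygon ends at the origin, so it leaves each of these balls. Hence the radii on $\gamma$ sum to at most $10\,\ell_\gamma(\Phi)$. On a segment, $\|F_\gamma\|$ lies in $[0.9r,1.1r]$, and the direction of $\Phi$ is within an angle $0.11$ of its initial direction.

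Give a segment $a$ of $\gamma$ with radius $r$ the weight $w(a)=\bbP(\gamma)r$. Segments of different paths are regarded as different. For segments $a$ of $\gamma$ and $a'$ of $\gamma'$, write $a\sim a'$ if both contain $x(\gamma,\gamma')$. This relation is symmetric, and each ordered pair of paths gives at most one ordered pair $a\sim a'$. By \eqref{eq:iso},
\begin{equation}\label{eq:weights}
p\le1.21\sum_{(a,a'):\,a\sim a'}w(a)w(a'),\qquad\sum_aw(a)\le10\,\bbE\,\ell_\gamma(\Phi).
\end{equation}

Every nonempty family of segments has a member whose neighbors in the family weigh at most $2$ in total. Suppose not, and take any member $a$, with initial direction $e$. Then
$$
\sum_{a'\sim a}\ \sum_{a''\sim a'}w(a')w(a'')>4 .
$$
Each such $a'$ shares a vertex with $a$. So on all of $a'$ the direction of $\Phi$ is within an angle $0.33$ of $e$. The pairs of paths corresponding to the pairs $(a',a'')$ then contribute more than $4\cdot0.81\cos^2(0.33)>1$ to the second expectation in \eqref{eq:iso}, which is impossible.

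Removing such members one at a time shows that the first sum in \eqref{eq:weights} is at most $4\sum_aw(a)$. This proves \eqref{eq:vector}.
\end{proof}

So far $x$ is useful only for the two pairs of endpoints that produced it. To make it useful for many pairs, we compare $\psi_\gamma(x)\psi_{\gamma'}(x)$ with the mean square
$$
\bar\psi(v)^2=\bbE\,\psi_\gamma(v)^2=G_{vv}\,\bbE\,\beta_{st}(v).
$$

\begin{lemma}\label{lm:compare}
$\displaystyle\bbE_\cap\frac{\sqrt{\psi_\gamma(x)\psi_{\gamma'}(x)}}{\bar\psi(x)}\le3\Lambda$.
\end{lemma}

\begin{proof}
Let $\Psi(v)$ be the function $\gamma'\mapsto\psi_{\gamma'}(v)$, an element of the finite-dimensional space $L^2(\bbP)$. Then $\|\Psi(v)\|=\bar\psi(v)$, and $\cE(\Psi)\le\Lambda$ by \eqref{eq:length}.

The map $f\mapsto f^2/\|f\|$, with $0\mapsto0$, is $3$-Lipschitz from $L^2(\bbP)$ to $L^1(\bbP)$. Indeed, its derivative in the direction $g$ is $2fg/\|f\|-f^2\langle f,g\rangle/\|f\|^3$. Fix $\gamma$ and apply this map to the vertices of the polygon of $\Psi/\psi_\gamma$. Each coordinate of the image starts at zero, so its maximum is at most its total variation. Therefore
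$$
\bbE_{\gamma'}\max_{v\in\gamma}\frac{\psi_{\gamma'}(v)^2}{\psi_\gamma(v)\bar\psi(v)}\le3\,\ell_\gamma(\Psi).
$$
Averaging over $\gamma$ and using \eqref{eq:length} gives $\bbE_\cap[\psi_{\gamma'}(x)^2/(\psi_\gamma(x)\bar\psi(x))]\le3\Lambda$. The same holds with $\gamma$ and $\gamma'$ exchanged. The geometric mean of the two integrands is the integrand in the lemma, and it is at most their arithmetic mean.
\end{proof}

\subsection{Existence of a hub}

The three lemmas combine into the main result of this section.

\begin{theorem}\label{thm:hub}
Let $M$ be an $n\times n$ Stieltjes matrix whose graph has no $K_h$ minor. Let $s,t$ be independent samples from a distribution supported in one connected component, with $\bbE\,d(s,t)\le R$. Then some vertex $v$ satisfies
\begin{equation}\label{eq:beta0}
\bbE\,\beta_{st}(v)\ge\beta_0:=\frac1{2\cdot10^6\,h^{12}(1+R)^3(1+\log n)} .
\end{equation}
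\end{theorem}

\begin{proof}
Neither $\beta_{st}$ nor $d$ changes when $M$ is scaled or restricted to the component, so the lemmas above apply. Let $\beta=\max_v\bbE\,\beta_{st}(v)$ and $Y=\psi_\gamma(x)\psi_{\gamma'}(x)/\bar\psi(x)^2$. Since $\bar\psi(x)^2\le\beta G_{xx}$, H\"older's inequality and Lemmas~\ref{lm:trace} and~\ref{lm:compare} give
$$
q^3\le\big(\bbE_\cap Y^{1/2}\big)^2\,\bbE_\cap Y^{-1}\le9\Lambda^2\cdot2500\,\beta\Lambda(1+\log n).
$$
Now use Lemma~\ref{lm:meet} and $\Lambda=2(1+R)$.
\end{proof}

\section{Dissection algorithm}\label{sec:alg}

On a set $\Omega$, the algorithm searches for a vector $G^\Omega\bone_T$ whose entries have very different sizes. If it finds one, it splits $\Omega$ by Lemma~\ref{lm:split}. If not, the search ends with a large set on which no entry of $G^\Omega$ is too small, and the algorithm deletes a vertex supplied by Theorem~\ref{thm:hub}.

The parameters are
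$$
\omega=\frac{\eps}{2n^7\kappa^3},\quad J=12\lceil\log_{3/2}n\rceil,\quad
\tau_*=\Big(\frac{\omega^J}4\Big)^{\lceil\log_2n\rceil},\quad
\vartheta=\frac{\tau_*^2}{9e\kappa},\quad R=\log\frac\kappa\vartheta,
$$
and $\beta_0$ is given by \eqref{eq:beta0}. Thus $R=O(\cL^3)$ and $1/\beta_0=O(h^{12}\cL^{10})$.

Products with $G=G^\Omega$ are computed by Lemma~\ref{lm:solver} with absolute error at most $\eta=(\eps\vartheta\beta_0/(n\kappa))^{c}$, where $c$ is a sufficiently large constant. A tilde marks a computed value. The same lemma gives numbers $g_v\in[G_{vv}/4,4G_{vv}]$ for all $v\in\Omega$. Each of these computations costs $\tO(|\Omega|)$.

\medskip
\noindent\textbf{Algorithm 1.} \textsc{Dissect}$(\Omega,\varsigma)$, where $\varsigma=\pm1$. The first call is \textsc{Dissect}$(V,1)$, with $X$ and $\Sigma$ empty and $\zeta=0$.
\begin{enumerate}
\item If $\Omega$ is empty, return. Otherwise set $T=\Omega$ and $\tau=1$.
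\item \emph{Search.} While $|T|>1$:
 \begin{enumerate}[(a)]
 \item Divide $T$ as evenly as possible into two parts. Replace $T$ by a part for which $\wtd y\approx G\bone_T$ has at least $|\Omega|/3$ entries $\ge\tau/3$.
 \item If $\wtd y$ has at least $2|\Omega|/3$ entries $\ge\omega^J\tau/3$, replace $\tau$ by $\omega^J\tau/4$. Otherwise go to Step 4.
 \end{enumerate}
\item \emph{Delete.} Now $T=\{o\}$. Let $B=\{u\in\Omega:\wtd G_{uo}\ge2\tau_*/3\}$. Draw $\Theta(\cL/\beta_0^2)$ independent uniform pairs $(s,t)\in B^2$. Choose $v\in\Omega$ maximizing the sample mean of $\wtd G_{sv}\wtd G_{vt}/(g_v\wtd G_{st})$. Compute $\wtd y\approx Ge_v$. Append the column $\wtd y/\sqrt{\wtd y_v}$ to $X$ and the sign $\varsigma$ to $\Sigma$, and subtract $\varsigma\log\wtd y_v$ from $\zeta$. Call \textsc{Dissect}$(\Omega\setminus v,\varsigma)$ and return.
\item \emph{Split.} Draw $i$ uniformly from $\{1,\dots,J\}$ and put
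$$
\Omega_+=\{u\in\Omega:\wtd y_u\ge\omega^{i-1}\tau/3\},\qquad\Omega_-=\{u\in\Omega:\wtd y_u<\omega^i\tau/3\}.
$$
In the notation of Lemma~\ref{lm:split}, call \textsc{Dissect} on $(\Omega_1,\varsigma)$, $(\Omega_2,\varsigma)$ and $(\Omega_0,-\varsigma)$.
\end{enumerate}
Every call uses fresh randomness. If a failure of the solver makes a step impossible, an arbitrary vertex is deleted.

\section{Analysis of the dissection algorithm}\label{sec:analysis}

The calls form a rooted tree, and we identify a node with its set $\Omega$. A \emph{branch} is a path from the root to a leaf. We first bound the overlap caused by splitting, and then the number of deletions.

\begin{lemma}\label{lm:overlap}
Each branch contains at most $\log_{3/2}n$ splits, and the tree has at most $n^4$ nonempty nodes. With probability at least $1-\delta/2$, every vertex is deleted at no more than $\nu=\lceil\log_{3/2}(4n/\delta)\rceil$ nodes.
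\end{lemma}

\begin{proof}
The tests in Step 2 ensure $|\Omega_\pm|\ge|\Omega|/3$, so each child of a split has size at most $2|\Omega|/3$. This gives the first claim. There are therefore at most $3^{\log_{3/2}n}\le n^3$ branches, each with at most $n$ nonempty nodes.

Let $\nu_u$ count the deletions of $u$. Let $x_p$ be the largest value of $\bbE(3/2)^{\nu_u}$ over starting sets that contain $u$ and have size at most $(3/2)^p$. Then $x_0=3/2$. At a split, $u$ lies in $\Omega_0$ for at most one value of $i$. In that case it belongs to three children, and otherwise to one. The children are processed independently, so
$$
x_p\le x_{p-1}+(x_{p-1}^3-x_{p-1})/J .
$$
The increment is at most $6/J$ while $x_{p-1}\le2$. Hence $x_p\le2$ for $p\le J/12$. Markov's inequality and a union bound over $u$ finish the proof.
\end{proof}

Every node containing $u$ lies above or at a node where $u$ is deleted. So, on the event of Lemma~\ref{lm:overlap}, the nodes containing $u$ lie on at most $\nu$ branches. In particular, a family of nodes none of which lies above another covers each vertex at most $\nu$ times.

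\begin{lemma}\label{lm:runs}
With probability at least $1-\delta/2$, all solves are accurate, every split satisfies the hypothesis of Lemma~\ref{lm:split}, and every branch has length $O(h^{12}\cL^{14})$.
\end{lemma}

\begin{proof}
Allow the solver and the sampling at each node to fail with probability $\delta/(4n^4)$ each, and assume that no failure occurs.

Throughout Step 2, $\tau\ge\tau_*$, and the exact vector $y=G\bone_T$ has at least $2|\Omega|/3$ entries $\ge\tau$. This holds initially because $G_{uu}\ge1$. If it holds for $T$, then the vector of one of the two parts has at least $|\Omega|/3$ entries $\ge\tau/2$, so Step 2(a) is possible. Since $\eta\le\tau_*/3\le\omega^J\tau/12$, Step 2(b) restores the property. At a split, the same bound on $\eta$ gives $y_p\le2\omega^i\tau/3$ on $\Omega_-$ and $y_r\ge\omega^{i-1}\tau/6$ on $\Omega_+$. This is the hypothesis of Lemma~\ref{lm:split}.

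In Step 3 we have $|B|\ge2|\Omega|/3$ and $G_{uo}\ge\tau_*/3$ on $B$. By \eqref{eq:triangle},
\begin{equation}\label{eq:ball}
G_{st}\ge e\vartheta\quad\mbox{and}\quad d(s,t)\le R\qquad\mbox{for all }s,t\in B.
\end{equation}
Apply Theorem~\ref{thm:hub} to $M_\Omega$ and the uniform distribution on $B$. Some vertex has $\bbE\,\beta_{st}(v)\ge\beta_0$. By Hoeffding's inequality and the choice of $\eta$, the sample mean of $\wtd G_{sv}\wtd G_{vt}/(G_{vv}\wtd G_{st})$ is within $\beta_0/50$ of $\bbE\,\beta_{st}(v)$ for every $v$. Using $g_v$ in place of $G_{vv}$ loses a factor of at most $16$ in the maximization. The chosen vertex therefore satisfies
$$
\bbE\,\beta_{st}(v)\ge(0.98/16-0.02)\beta_0\ge\beta_0/25 .
$$

Consider the potential
$$
\Pi(\Omega)=\sum_{s,t\in\Omega}\log\max\{1,G^\Omega_{st}/\vartheta\}\le R|\Omega|^2 .
$$
A deletion increases no term. By \eqref{eq:ball}, a term with $s,t\in B$ is at least $1$, so it falls by at least $\min\{1,-\log(1-\beta_{st}(v))\}\ge\beta_{st}(v)$. Thus $\Pi$ falls by at least $|B|^2\beta_0/25$.

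Take a run of consecutive deletions that starts from a set of size $n'$. While the size is at least $n'/2$, each deletion lowers $\Pi$ by at least $n'^2\beta_0/225$. There are at most $225R/\beta_0$ such deletions. If the size falls below $n'/2$, it follows that $n'\le450R/\beta_0$. In either case the run has length at most $450R/\beta_0=O(h^{12}\cL^{13})$. A branch contains $O(\log n)$ runs.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $M$ be an $n\times n$ Stieltjes matrix with $\kappa^{-1}I\preceq M\preceq I$ whose graph has no $K_h$ minor. With probability at least $1-\delta$, Algorithm 1 uses $\tO(n)$ arithmetic operations and returns a matrix $X$, a diagonal sign matrix $\Sigma$ and a number $\zeta$ such that
\begin{enumerate}[{\rm(a)}]
\item every row of $X$ has $O(h^{12}\cL^{15})$ nonzeros, where $\cL=\log(n\kappa/(\eps\delta))$;
\item $\|M^{-1}-X\Sigma X^{\T}\|\le\eps$;
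\item $|\zeta-\log\det M|\le\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemmas~\ref{lm:overlap} and~\ref{lm:runs}, each vertex belongs to $O(h^{12}\cL^{15})$ nodes. A node $\Omega$ costs $\tO(|\Omega|)$ operations and creates at most one column, which is supported in $\Omega$. This proves (a) and the operation count.

Expand $G^V$ and $\log\det M$ down the tree, using \eqref{eq:delete} at deletions and Lemma~\ref{lm:split} at splits. The signs are those recorded by the algorithm. A split contributes an error of at most $2n^3\kappa^3\omega=\eps/n^4$. By the choice of $\eta$, a deletion contributes no more. There are at most $n^4$ nonempty nodes, which proves (b) and (c).
\end{proof}

\begin{corollary}\label{cor:trees}
Consider a connected graph with $n$ vertices, no $K_h$ minor, and edge weights in $[1,U]$. Let $\tO$ hide a polynomial in $h\log(nU/(\eps\delta))$. With probability at least $1-\delta$, $\tO(n)$ operations give
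\begin{enumerate}[{\rm(a)}]
\item the weighted number of spanning trees, to relative error $\eps$;
\item a list of $\tO(1)$ numbers for each vertex, such that the effective resistance between any two vertices is computed from their two lists, to relative error $\eps$, in $\tO(1)$ operations.
\end{enumerate}
\end{corollary}

\begin{proof}
Remove one row and the corresponding column from the Laplacian. The resulting matrix has norm at most $2nU$. The diagonal entries of its inverse are effective resistances, so the inverse has trace at most $n^2$. After scaling, \eqref{eq:norm} holds with $\kappa=2n^3U$. Apply Theorem~\ref{thm:main} with accuracy $\eps/2$. Part (a) is the matrix-tree theorem. In (b), the lists are the rows of $X$ with their column indices and signs. Resistances are quadratic forms in $M^{-1}$, and the error is relative because $M^{-1}\succeq I$.
\end{proof}

\section{An example -- sharpness of the assumption on the graph}\label{sec:ex}

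Theorem~\ref{thm:main} covers the four-neighbor pixel grid. Bounded degree and two-dimensional geometry are not the reason.

\begin{example}\label{ex:king}
Take the grid $\{0,\dots,2N\}\times\{-N,\dots,N\}$ with eight-neighbor adjacency, where $N$ is large. For $0\le i,j<N$, let $P_i$ be the diagonal $x-y=2i$ and let $P'_j$ be the antidiagonal $x+y=2j+1$. By parity, these $2N$ paths are disjoint. Let $L_0$ be the Laplacian of their union. The edge from $(i+j,j-i)$ to $(i+j+1,j-i)$ links $P_i$ to $P'_j$, and these $N^2$ links form a matching. For any subset of the links, with Laplacian $L_1$, put
$$
M=L_0+N^{-4}I+\mu L_1,\qquad\mu=N^{-13}.
$$
Then $M/5$ satisfies \eqref{eq:norm} with $\kappa=5N^4$.

Choose terminals $u_i\in P_i$ and $u'_j\in P'_j$, and let $G_0=(L_0+N^{-4}I)^{-1}$. On a path with $l\le2N+1$ vertices, the entries of $G_0$ are at least $N^4/l-l^2\ge1$. Moreover,
$$
\|M^{-1}-G_0+\mu G_0L_1G_0\|\le4\mu^2N^{12}=4\mu/N .
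$$
So the $(u_i,u'_j)$ entry of $M^{-1}$ is at least $\mu-4\mu/N$ if the link is present, and at most $4\mu/N$ otherwise. Any approximation $X\Sigma X^{\T}$ with error at most $\mu/4$ determines all links, by comparison of these entries with $\mu/2$.

Suppose that $r\le N/2$ nonzeros per row always suffice. Up to renumbering the columns, there are $N^{O(Nr)}$ choices for the supports of the $2N$ terminal rows and the corresponding signs. For each choice, the comparisons are the signs of $N^2$ quadratic polynomials in $2Nr$ variables. By Warren's theorem \cite{warren}, $p$ quadratics in $l\le p$ variables have at most $(8ep/l)^l$ strict sign patterns. Hence $2^{N^2}\le N^{O(Nr)}$. Some of these matrices therefore need $\Omega(\sqrt n/\log n)$ nonzeros in a row, although $\kappa$ and $1/\eps$ are polynomial in $n$.
\end{example}

\section{Application to CRQopt and constrained clustering}\label{sec:app}

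In this section $A$ is a Z-matrix with $\|A\|\le1$ whose graph has no $K_h$ minor, and $1\le k<n$. All condition numbers and inverse tolerances below are polynomial in $n/(\eps\delta)$. Accordingly, $\tO$ hides a polynomial in $h\log(n/(\eps\delta))$. Put
$$
\xi=\frac{\eps\delta}{16\sqrt n}.
$$

\subsection{Shifts inside the spectrum}

With $k$ constraints, the multiplier can be as large as $\lambda_{k+1}(A)$, so $A-\lambda I$ need not be positive definite. The tree of Algorithm 1 also deals with this.

\begin{lemma}\label{lm:shift}
Given $\lambda\in[-1,1]$, with probability at least $1-\delta$ we can find in $\tO(n)$ operations a set $S$ with $A_{V\setminus S}\succeq(\lambda-\xi)I$. If $\lambda\le\lambda_{k+1}(A)$, then $|S|\le kp$, where $p=\tO(1)$ is known in advance.
\end{lemma}

\begin{proof}
Let $\nu=O(\log(n/\xi))$ be the bound of Lemma~\ref{lm:overlap} for a failure probability small enough for all runs below. We maintain a set $F$ and a number $\Delta$ with
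$$
M:=A_F-(\lambda-\Delta)I\succeq\frac\Delta{10\nu}I,
$$
starting from $F=V$ and $\Delta=4$. While $\Delta>\xi$ we perform the following phase.

Run Algorithm 1 on $M/6$. Declare each node \emph{heavy} or \emph{light}, so that heavy nodes have $\lambda_1(M_\Omega)<\Delta/2$ and nonempty light nodes have $\lambda_1(M_\Omega)\ge\Delta/4$. This takes $O(\log n)$ solves per node, because the nonnegative matrix $G=M_\Omega^{-1}$ satisfies $\|G\|^i\le\|G^i\bone\|\le\sqrt n\|G\|^i$. Discard all descendants of light nodes. Let $S'$ be the set of vertices deleted at the remaining heavy nodes.

A walk in $F\setminus S'$ can be followed down the tree. It ends up inside a light leaf, unless it is counted in the matrix $E$ of some split. The light leaves cover each vertex at most $\nu$ times. The norm is monotone on entrywise nonnegative matrices, so
$$
\|M_{F\setminus S'}^{-1}\|\le4\nu/\Delta+\eps/6\le5\nu/\Delta .
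$$
We may therefore replace $F$ by $F\setminus S'$ and $\Delta$ by $(1-1/(10\nu))\Delta$. After $O(\nu\log(1/\xi))$ phases we return $S=V\setminus F$.

Suppose $\lambda\le\lambda_{k+1}(A)$. By interlacing, the eigenvalues of $M$ below $\Delta$ have a spectral projector $P$ of rank at most $k$. For each heavy node with no heavy child, take a unit eigenvector $\phi_i$ for $\lambda_1(M_\Omega)$, padded with zeros. Since $M\succ0$ and $\phi_i^{\T}M\phi_i<\Delta/2$, we have $\|P\phi_i\|^2>1/2$. These nodes cover each vertex at most $\nu$ times, so $\sum_i\phi_i\phi_i^{\T}\preceq\nu I$. Hence there are at most $2k\nu$ of them. All heavy nodes lie on the branches through them, and Lemma~\ref{lm:runs} gives $|S'|=\tO(k)$.
\end{proof}

\subsection{Solving CRQopt}

We allow some dense constraint columns $C_0$ that are known in advance. The other columns $C_1$ and the whole vector $b$ arrive later.

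\begin{theorem}\label{thm:crq}
Let $A$ be a Z-matrix with $\|A\|\le1$ whose graph has no $K_h$ minor, and let $C_0$ have at most $k<n$ columns. There is a randomized preprocessing of $(A,C_0)$, using $\tO(nk^2)$ operations, with the following property.

Let $C=[C_0,C_1]$ and $b$ be chosen independently of the random choices of the preprocessing. Suppose that $C$ has at most $k$ columns, that its singular values lie in $[\eps,1]$, and that {\rm CRQopt} \eqref{eq:CRQ} is feasible, with optimal value $f_*$. Then, with probability at least $1-\delta$, $\tO(k\nnz(C_1)+k^3)$ operations give
\begin{enumerate}[{\rm(a)}]
\item the value $f_*$ to within $\eps$;
\item a representation of a vector $\wtd v$, each entry of which can be evaluated in $\tO(k)$ operations, such that $\|\wtd v-\what v\|\le\eps$ for a feasible $\what v$ with $\what v^{\T}A\what v\le f_*+\eps$.
\end{enumerate}
\end{theorem}

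\begin{proof}
It suffices to obtain errors $O(\eps)$. The randomized subroutines are given total failure probability $\delta/2$.

\emph{Reduction to the easy case.} Let $\rho=\eps^{-6}$. As in \cite{cd}, we perturb the linear term by a uniformly random unit vector $g$, drawn during preprocessing. Let $v_\rho$ minimize
$$
f(v)=v^{\T}Av+\rho\|C^{\T}v-b\|^2+2\eps g^{\T}v=v^{\T}Hv+2a^{\T}v+\rho\|b\|^2
$$
on the unit sphere, where $H=A+\rho CC^{\T}$ and $a=\eps g-\rho Cb$.

From $f(v_\rho)\le f_*+2\eps$ we get $\|C^{\T}v_\rho-b\|\le2\eps^3$. So the component of $v_\rho$ in the range of $C$ is within $2\eps^2$ of $n_0=(C^{\T})^\dagger b$. The norm of its other component is then within $2\eps$ of $\sqrt{1-\|n_0\|^2}$. Hence some feasible $\what v$ lies within $3\eps$ of $v_\rho$, and
$$
f_*\le\what v^{\T}A\what v\le f(v_\rho)+8\eps\le f_*+10\eps .
$$
It remains to approximate $v_\rho$ and $f(v_\rho)$.

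Let $\theta=\lambda_1(H)\le\lambda_{k+1}(A)$, with unit eigenvector $w$. The density of $w^{\T}g$ is at most $\sqrt n/2$, so $|w^{\T}a|\ge4\xi$ with probability at least $1-\delta/4$. For $\lambda<\theta$ put
$$
v(\lambda)=-(H-\lambda I)^{-1}a,\qquad\chi(\lambda)=\lambda+a^{\T}v(\lambda)+\rho\|b\|^2 .
$$
The function $\chi$ is concave, and $\chi'(\lambda)=1-\|v(\lambda)\|^2$. Since $w^{\T}a\ne0$, there is a unique $\lambda_*<\theta$ with $\|v(\lambda_*)\|=1$. We have $v_\rho=v(\lambda_*)$ \cite[Section 2]{zbl}, and therefore $f(v_\rho)=\chi(\lambda_*)$. From $|w^{\T}a|\le\theta-\lambda_*\le\|a\|\le\rho+1$ we obtain
\begin{equation}\label{eq:gap}
-\rho-2\le\lambda_*\le\theta-4\xi .
\end{equation}

\emph{Preprocessing.} Bisect $[-1,1]$ with Lemma~\ref{lm:shift}, accepting a value $\lambda$ when $|S|\le kp$. A rejected value exceeds $\lambda_{k+1}(A)$. We obtain a set $S$ of size $\tO(k)$, its complement $F$, and a number $\lambda_0\le1$ with
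$$
A_F\succeq\lambda_0I,\qquad\lambda_0\ge\lambda_{k+1}(A)-2\xi .
$$
For $-\rho-2\le\lambda\le\lambda_0-\xi$, the matrix $M(\lambda)=(A_F-\lambda I)\oplus I_S$ is Stieltjes. Cover this range by the dyadic intervals $2^i\xi\le\lambda_0-\lambda\le2^{i+1}\xi$, and take $q$ Chebyshev nodes $\sigma$ in each. For $x\ge\lambda_0$, the error of interpolating $\lambda\mapsto1/(x-\lambda)$ on one interval is
$$
\Big|\frac1{x-\lambda}\prod_\sigma\frac{\lambda-\sigma}{x-\sigma}\Big|\le\frac{2\cdot4^{-q}}\xi ,
$$
and the Lebesgue constant is $O(\log q)$.

Apply Theorem~\ref{thm:main}, after scaling, to each $M(\sigma)$. Call the result $\what G_\sigma$, and let $\what G_\lambda$ be the interpolant of these matrices. Let $\eta=(\eps\delta/n)^c$ for a sufficiently large constant $c$. With $q=O(\log(1/\eta))$ and polynomially small errors in Theorem~\ref{thm:main}, we have, throughout the range,
$$
\what G_\lambda\succ0,\qquad\|\what G_\lambda^{-1}-M(\lambda)\|\le\eta .
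$$
Let $U_0$ consist of the vectors $e_i$ for $i\in S$, the columns of the block $A_{F,S}$ padded with zeros, the columns of $C_0$, and $g$. For each $\sigma$, store $\what G_\sigma U_0$ and $U_0^{\T}\what G_\sigma U_0$. The total cost is $\tO(nk^2)$.

\emph{The reduced problem.} Put $U=[U_0,C_1]$. There are an explicit symmetric matrix $\Gamma_\lambda$ and an explicit vector $\alpha$, both of order $\tO(k)$, with
$$
H-\lambda I=M(\lambda)+U\Gamma_\lambda U^{\T},\qquad a=U\alpha .
$$
By Theorem~\ref{thm:main}(a), all the matrices $U^{\T}\what G_\sigma U$ can be formed in $\tO(k\nnz(C_1)+k^2)$ operations. Interpolation then gives $W_\lambda=U^{\T}\what G_\lambda U$ for any $\lambda$ in the range.

The matrix $\what H_\lambda=\what G_\lambda^{-1}+U\Gamma_\lambda U^{\T}$ is within $\eta$ of $H-\lambda I$. Factor $W_\lambda=YY^{\T}$. Then $\what H_\lambda\succ0$ if and only if $I+Y^{\T}\Gamma_\lambda Y\succ0$, and in that case
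\begin{equation}\label{eq:small}
\what H_\lambda^{-1}a=\what G_\lambda Uy,\qquad a^{\T}\what H_\lambda^{-1}a=\alpha^{\T}W_\lambda y,\qquad y=(I+\Gamma_\lambda W_\lambda)^{-1}\alpha .
\end{equation}
The test and the computation of $y$ cost $\tO(k^3)$.

\emph{Finding the multiplier.} We bisect $[-\rho-2,\lambda_0-2\xi]$, which contains $\lambda_*$ by \eqref{eq:gap}. Put $\eps_1=\eps^2/(\rho+3)$, and let $\lambda$ be the current midpoint. If $\what H_{\lambda+\xi}$ is not positive definite, then $\lambda\ge\theta-\xi-\eta>\lambda_*$. Otherwise $\lambda\le\theta-\xi/2$.

Below $\theta-\xi/4$, both $\|(H-\lambda I)^{-1}\|$ and $|\chi''|$ are bounded by a fixed power of $n/(\eps\delta)$. So, for $c$ large, \eqref{eq:small} and a forward difference give $\chi'(\lambda)$ to within $\eps_1/2$. If the estimate has modulus at most $\eps_1$, we stop. Otherwise its sign tells on which side $\lambda_*$ lies. By \eqref{eq:gap} and the bound on $\chi''$, we stop after $O(\log(n/(\eps\delta)))$ steps.

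At that point $|\chi'(\lambda)|\le2\eps_1$. Concavity gives $0\le\chi(\lambda_*)-\chi(\lambda)\le2\eps^2$, which proves (a). In an eigenbasis of $H$, each coordinate of $v(\lambda)$ has a constant sign and a modulus that is nondecreasing in $\lambda$. Hence
$$
\|v(\lambda)-v_\rho\|^2\le\big|\,\|v(\lambda)\|^2-1\big|\le2\eps_1\le\eps^2 .
$$
Take $\wtd v=-\what G_\lambda Uy$, which is within $\eps$ of $v(\lambda)$. Split $y=(y_0,y_1)$ according to $U$, and store the sparse vectors $X_\sigma^{\T}C_1y_1$, where $X_\sigma$ is the factor of $\what G_\sigma$. An entry of $\wtd v$ then needs one row of each $X_\sigma$ and of each $\what G_\sigma U_0$. This proves (b).
\end{proof}

\subsection{Constrained clustering}

Let $W$ be the weight matrix of a connected graph, and let $D=\diag(W\bone)$. The volume of a set of vertices is the sum of their degrees $D_{ii}$. The relaxed constrained normalized cut of \cite[Section 6]{zbl} has the form
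\begin{equation}\label{eq:ncut}
\min\ x^{\T}(D-W)x\quad\mbox{s.t.}\quad x^{\T}Dx=1,\quad\bone^{\T}Dx=0,\quad x_i=c_i\ \ (i\in\mathcal I).
\end{equation}

\begin{corollary}
Suppose the graph has no $K_h$ minor. Its positive weights may be arbitrary. After $\tO(nk^2)$ operations of preprocessing, consider any feasible instance of \eqref{eq:ncut}, chosen independently of the preprocessing, in which $|\mathcal I|<k$ and $\mathcal I$ has at most half of the total volume. With probability at least $1-\delta$, it is solved for $v=D^{1/2}x$, in the sense of Theorem~\ref{thm:crq}, in $\tO(k^3)$ operations.
\end{corollary}

\begin{proof}
Take $A=\frac12D^{-1/2}(D-W)D^{-1/2}$ and $C_0=\frac12D^{1/2}\bone/\|D^{1/2}\bone\|$. Let $C_1$ have the columns $e_i/2$ for $i\in\mathcal I$. The eigenvalues of $C^{\T}C$ lie between $(1-2^{-1/2})/4>1/16$ and $1/2$. Apply Theorem~\ref{thm:crq} with accuracy $\eps/2$.
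\end{proof}

\section{Conclusions}\label{sec:concl}

For a Stieltjes matrix on a graph with an excluded minor, a few deletions force the inverse to decay, whatever the weights. Alternating deletions with an approximate inclusion--exclusion gives the whole inverse, in factored form, and the determinant in nearly linear time. The cost is polylogarithmic in the accuracy and the condition number. For CRQopt with such a graph, this moves the work that is proportional to $n$ into a preprocessing step that does not depend on the labels.

Several questions remain. The exponents in Theorems~\ref{thm:hub} and~\ref{thm:main} are unlikely to be optimal, and we have not analyzed rounding errors. We do not know whether the signs in $\Sigma$ can be avoided, that is, whether one elimination order gives an equally sparse approximate Cholesky factor. Finally, the wide pixel neighborhoods used in the experiments of \cite{zbl} do not exclude a fixed minor and are not covered. Example~\ref{ex:king} shows that a factorization theorem for them would have to restrict the weights.

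\appendix
\section{Solving Stieltjes systems}\label{sec:solver}

The following lemma is essentially known. The scaling argument is that of Ahmadinejad, Jambulapati, Saberi and Sidford \cite{ajss}, and the estimate of the diagonal is that of Spielman and Srivastava \cite{ss}.

\begin{lemma}\label{lm:solver}
Let $M$ be a Stieltjes matrix of order at most $n$ that satisfies \eqref{eq:norm}, and let $\eta\in(0,1/2)$. With probability at least $1-\delta$, $\nnz(M)\polylog(n\kappa/(\eta\delta))$ operations give all diagonal entries of $M^{-1}$ to within a factor $4$. They also give an operator that, at the same cost, maps any $x$ to a vector within $\eta\|x\|$ of $M^{-1}x$.
\end{lemma}

\begin{proof}
For a Laplacian $L$ of a connected graph, Kyng and Sachdeva \cite[Theorem 3.1]{ks} compute a sparse Cholesky factorization of a matrix between $L/2$ and $3L/2$. For failure probability $\delta$, the expected cost and size are $\nnz(L)\polylog(n/\delta)$. Restarting long runs turns this into a bound that holds with high probability.

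A Stieltjes matrix $M'$ with positive row sums is such a Laplacian with one row and column removed. For it we thus obtain a matrix $Y$ with $\frac12M'^{-1}\preceq YY^{\T}\preceq2M'^{-1}$, such that $Y$ and $Y^{\T}$ can be applied at this cost. Call $Y$ a \emph{factor} of $M'$. Richardson iteration preconditioned by $YY^{\T}$ converges at a constant rate for any matrix within a constant factor of $M'$.

Let $M_i=M+2^{-i}I$. The identity is a factor of $M_0$. Given a factor of $M_{i-1}$, compute $y$ with $\|M_iy-\bone\|_\infty\le1/2$. Then $M_iy>0$, and so $y>0$. The matrix $\diag(y)M_i\diag(y)$ has positive row sums, which gives a factor of $M_i$. Once $2^{-i}\le1/\kappa$, one more step gives a factor $Y$ of $M$, and hence the required operator. Finally, the mean of $(Yg)_v^2$ over $O(\log(n/\delta))$ standard Gaussian vectors $g$ is, with high probability, within a factor $2$ of $(YY^{\T})_{vv}$ for all $v$.
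\end{proof}

\end{document}
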